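\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\NN}{H_{\mathrm{NN}}}
\newcommand{\K}{\mathrm K}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Av}{\operatorname{Av}}

\title{A Short Proof of the Generalization Bounds for Deep Nonlinear
Sufficient Dimension Reduction with Discretely Observed Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess risk bounds of Chen, Fan
and Yu (2026) for deep nonlinear sufficient dimension reduction (SDR) with
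noisy, discretely observed curves. One oracle inequality, obtained from a
single covering argument, yields all four of their bounds for kernel embedding
and discrete functional principal component analysis (FPCA). The estimated FPCA
basis is never compared with the true one. As a result, the proof needs no
eigenfunction perturbation theory, eigengap condition or double truncation. It
also avoids the Hoeffding decomposition. We correct two slips in the original
statements, one about truncation and one in the sign of an exponent, and show by
counterexamples that the printed statements fail.

\medskip\noindent
{\bf Keywords}: Sufficient dimension reduction, functional data, neural
network, oracle inequality, reconstruction error.
\end{abstract}

\section{Introduction}

Functional SDR asks how much of a random curve $X$ must be kept in order to
describe a response $Y$. In its nonlinear form, the task is to find an
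$\R^d$-valued map $f$ with
\[
Y\perp\!\!\!\perp X\mid f(X).
\]
A risk bound for an estimator of $f$ must account for two rounds of sampling:
there are only $n$ curves, and each is seen with noise at only $N$ points.

SDR began with linear reductions of vectors (Li, 1991). Lee, Li and Chiaromonte
(2013) formulated the nonlinear problem, and Li and Song (2017) carried it to
curves. For vector predictors, neural estimators were built on the generalized
martingale difference divergence (GMDD; Chen et al., 2024) and on the Fr\'echet
cumulative covariance (FCCov; Yuan, Wang and Yu, 2026). For regression on
curves, Shi et al.\ (2025) placed a kernel embedding in front of a ReLU network.

Chen, Fan and Yu (2026), henceforth CFY, combined these lines of work. Their
main result is a set of four excess risk bounds, Theorems 6--9, which cover two
encoders under two smoothness conditions each. Their proof rests on four
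separate approximation theorems and on Hoeffding decompositions of a
fourth-order U-statistic. For FPCA it also needs nonasymptotic bounds on each
estimated eigenfunction, which they obtain by extending the double truncation
analysis of Zhou, Wei and Yao (2025). We know of no other proof. This
description follows their main text, as we have not seen their Supplement.

Three observations make that machinery unnecessary. First, all four rates are
slower than every power of $n$. Any error of order $n^{-c}$ is therefore
harmless, and one finite net handles the statistical error. Second, the network
does not need the true principal component scores. It needs only coordinates
from which $X$ can be approximately reconstructed, and Weyl's inequality shows
that the estimated scores have this property. Third, the order of the steps
matters. We pass from the sample to the population first, uniformly over a
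Lipschitz ball that contains the estimated basis. Only then do we replace noisy
coordinates by exact ones. At that point the curve is independent of the basis,
and the quadrature error is a variance calculation.

The ingredients have precedents. Gap-free bounds on the PCA reconstruction error
appear in Blanchard, Bousquet and Zwald (2007) and Rei\ss\ and Wahl (2020,
Proposition 2.2). Bhattacharya et al.\ (2021) and Lanthaler (2023) use them for
encoders of fully observed functions. Enclosing an estimated function in a fixed
smooth class is a standard semiparametric device (Andrews, 1994). The
interpolating network is due to Yarotsky (2018), and its description by random
rounding is familiar from the extension of Lov\'asz (1983). Our estimates for
Gaussian smoothing follow Eberts and Steinwart (2013). The contribution here is
to arrange these ideas into one short argument, without sample splitting and
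under weaker assumptions than those of CFY.

Section 2 sets out the estimator, and Section 3 treats the two encoders.
Section 4 states the risk bounds, matches them with those of CFY, and explains
the two corrections. Section 5 concludes. Appendix A contains the whole proof.
Appendix B contains the counterexamples and is not used in the proof.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of
$L_2=L_2([0,1])$ or an operator norm, and $\|\cdot\|_\infty$ for the supremum
over coordinates and arguments. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$
do not depend on $n$, which is taken to be large.

\section{Deep functional nonlinear SDR architecture}

Let $X$ take values in $H_X\subset L_2$. The record of a curve is
$Z=(t_l,V_l)_{l\le N}$, where $V_l=X(t_l)+\varepsilon_l$. The times are i.i.d.\
with a density $v$ bounded away from zero and infinity. The errors are i.i.d.\
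and centered, with finite variance. Times, errors and $(X,Y)$ are mutually
independent. The data are $n$ independent copies $(Z_i,Y_i)$ of $(Z,Y)$.

Both encoders integrate the curve against a \emph{weight}
$\chi:[0,1]\to\R^r$. The exact and Monte Carlo coordinates are
\[
Q_\chi x=\int_0^1x(t)\chi(t)\,dt,\qquad
\widehat Q_\chi Z=\frac1N\sum_{l=1}^N\frac{V_l\,\chi(t_l)}{v(t_l)} .
\]
For uniform times, $\widehat Q_\chi$ is the plain average used by CFY. Put
$\sigma_\chi^2=\int\{EX(t)^2+E\varepsilon^2\}|\chi(t)|^2/v(t)\,dt$, the second
moment of one summand. Given $X$, the summands are i.i.d.\ with mean $Q_\chi X$.
Hence, for each fixed $\chi$,
\begin{equation}\label{mc}
E|Q_\chi X|^2\le\sigma_\chi^2,\qquad
E|\widehat Q_\chi Z-Q_\chi X|^2\le\sigma_\chi^2/N .
\end{equation}

The network class $\NN$ is that of CFY. Given an integer $G$ and a radius $R$,
set $J=(G+1)^r$ and $\delta=2R/G$. Its members are
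\[
h(u)=\sum_{i=1}^Jc_i\,\vartheta\Big(\frac{u-b_i}{\delta}\Big),\qquad
\vartheta(y)=\big(1-\max\{0,y_1,\dots,y_r\}+\min\{0,y_1,\dots,y_r\}\big)_+ ,
\]
for $u\in[-R,R]^r$. The parameters $c_i\in\R^d$ and $b_i\in\R^r$ are free,
subject to $\|c_i\|_\infty\le C_{\rm NN}$ and $\|b_i\|_\infty\le B_{\rm NN}$.
The number of nonzero network parameters is $M\asymp r^4J$. Let $\pi_L$ clip
each coordinate to $[-L,L]$, and write $\bar h=\pi_L\circ h\circ\pi_R$. We take
$R=\sqrt G$, $R\le B_{\rm NN}\le n$, and a constant $C_{\rm NN}\ge L$. Since
$\vartheta$ is $2$-Lipschitz in the maximum norm,
\begin{equation}\label{lip}
|\bar h(u)-\bar h(u')|\lesssim M\sqrt G\,\|u-u'\|_\infty\qquad(h\in\NN).
\end{equation}

\subsection{GMDD-Net}

For a random vector $U$, with $(\widetilde U,\widetilde Y)$ an independent copy
of $(U,Y)$, the criterion is
\begin{equation}\label{risk}
\cE(U)=E\{(U-EU)^\top(\widetilde U-EU)\,\kappa(Y,\widetilde Y)\}
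+\eta\|\var U-I_d\|_F^2 .
\end{equation}
The first term is $-\mathrm{GMDD}(U\mid Y)$. Our proof allows any bounded
$\kappa$, so the sign convention for this term is immaterial. We abbreviate
$\cE(f(X))$ to $\cE(f)$.

\begin{assumption}\label{a1}
$E\|X\|^2<\infty$ and $\kappa$ is bounded. The criterion has a minimizer $f_0$
over $\{L_2(P_X)\}^d$ such that $\|f_0\|_\infty\le L$ and
$|f_0(x)-f_0(x')|\le C_f\|x-x'\|^\lambda$ on $H_X$, for some $\lambda\in(0,1]$.
\end{assumption}

CFY also allow the H\"older condition to be stated for a Gaussian measure
restricted to $[0,1]$, which gives an equivalent norm.

The empirical criterion $\cE_n(h,\chi)$ is computed from the outputs
$U_i=\bar h(\widehat Q_\chi Z_i)$. It is the average of
$(U_i-U_k)^\top(U_j-U_l)\kappa(Y_i,Y_j)$ over distinct $i,j,k,l$, plus
$\eta\|\var_nU-I_d\|_F^2$. Given a weight $\hat\chi$, which may depend on the
whole sample, let $\hat h\in\NN$ be any measurable choice satisfying
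\begin{equation}\label{erm}
\cE_n(\hat h,\hat\chi)\le\cE_n(h,\hat\chi)
\quad\text{for all }h\in\NN\text{ with }\|h\|_\infty\le L .
\end{equation}
Every minimizer of $\cE_n(\cdot,\hat\chi)$ qualifies. The estimator is
$\hat f=\pi_L\circ\hat h\circ\pi_R\circ Q_{\hat\chi}$, and its risk is evaluated
on a new pair $(X,Y)$.

\subsection{Metric-space-valued responses}

Expanding the squared covariance shows that $-\mathrm{FCCov}$, summed over the
components of $U$, is the first term of \eqref{risk} with
\[
\kappa(y,y')=-P\{d_Y(y,Y_1)<d_Y(y,Y_2),\ d_Y(y',Y_1)<d_Y(y',Y_2)\}.
\]
The proof applies unchanged when that term is estimated by any U-statistic of
fixed order that has bias $O(n^{-1/2})$ and a kernel that is bounded and
Lipschitz in the outputs. Thus FCCov-Net needs no separate treatment.

\section{Two encoders and their approximation results}

The quality of an encoder enters the analysis through three numbers.

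\begin{definition}
A weight $\chi$ is \emph{$(\tau,\Lambda,\sigma)$-decodable} if
$\sigma_\chi\le\sigma$ and some linear map $D:\R^r\to L_2$ satisfies
$\|D\|\le\Lambda$ and $E\|X-DQ_\chi X\|^2\le\tau^2$.
\end{definition}

\begin{lemma}\label{approx}
Under Assumption \ref{a1}, if $\chi$ is $(\tau,\Lambda,\sigma)$-decodable, then
some $h_*\in\NN$ with $\|h_*\|_\infty\le L$ satisfies
\[
E|\bar h_*(Q_\chi X)-f_0(X)|^2\lesssim
\tau^{2\lambda}+(\Lambda^2r/G)^\lambda+\sigma/\sqrt G .
\]
\end{lemma}

The three terms come from reconstruction, from interpolation, and from inputs
that leave the cube.

\subsection{Kernel embedding}

Let $k_\gamma(s,t)=e^{-(s-t)^2/\gamma^2}$, with reproducing kernel Hilbert space
(RKHS) $H_\gamma$ on $[0,1]$. Let $\mu$ be a fixed Gaussian measure restricted
to $[0,1]$, so that $\|\cdot\|_{L_2(\mu)}\asymp\|\cdot\|$. Let $(\nu_j,\psi_j)$
be the eigenpairs of $k_\gamma$ on $L_2(\mu)$, in decreasing order. Given
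$L_Kx=\int K(\cdot,t)x(t)\,dt$, the encoder returns
$\langle L_Kx,\psi_j\rangle_{L_2(\mu)}$ for $j\le r$. Its weight is the
deterministic function $\chi_j(t)=\int K(s,t)\psi_j(s)\,d\mu(s)$. There are two
settings.

\smallskip
\emph{Besov inputs.} Here $H_X$ lies in the unit ball of
$B^\alpha_{2,\infty}([0,1])$. The norm is
$\|x\|+\sup_{y}|y|^{-\alpha}\|\Delta_y^px\|$, where $\Delta_y^p$ is the
difference of order $p=\lfloor\alpha\rfloor+1$ with step $y$. The embedding is
$L_Kx=(\omega_\gamma*\mathfrak Ex)|_{[0,1]}$, where
\[
\omega_\gamma(t)=\sum_{j=1}^p\binom pj
\frac{(-1)^{j-1}}{j\gamma\sqrt\pi}\,e^{-t^2/(j\gamma)^2}.
\]
CFY define their extension operator $\mathfrak E$ in their Supplement. We allow
any linear extension from $[0,1]$ to $\R$ that is bounded on
$B^\alpha_{2,\infty}$ and on $L_1$, such as the usual higher-order reflection
followed by a smooth cutoff.

\smallskip
\emph{RKHS inputs.} Here $\gamma$ is fixed, $H_X$ lies in the unit ball of
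$H_\gamma$, and $K(s,t)=k_\gamma(s,t)\,d\mu/dt$.

\begin{proposition}\label{kernel}
Let $r\to\infty$.
(i) For Besov inputs and $\gamma\asymp(\log r)/r$, the weight is decodable with
$\tau\lesssim\gamma^\alpha$, $\Lambda\lesssim1$ and $\sigma\lesssim1/\gamma$.
(ii) For RKHS inputs and every $\theta>0$, it is decodable with
$\tau^2\lesssim\theta+e^{-cr\log r}$, $\Lambda\lesssim1/\theta$ and
$\sigma\lesssim1$, where $c>0$ is a constant.
\end{proposition}

\subsection{Discrete FPCA}

Let $C(s,t)=EX(s)X(t)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let
$\widehat C$ be the pooled local linear smoother of the products $V_lV_{l'}$,
$l\ne l'$, with kernel $\K$ and bandwidth $w$ in each argument. It is symmetric
in its two arguments. The weight is
$\hat\chi=(\hat\phi_1,\dots,\hat\phi_r)^\top$, formed from orthonormal
eigenfunctions for its $r$ largest eigenvalues $\hat\lambda_j$. If the smoother
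is undefined, $\hat\chi$ may be chosen arbitrarily.

\begin{assumption}\label{a2}
$C$ is Lipschitz, and $\sup_tEX(t)^4+E\varepsilon^4<\infty$. The kernel $\K$ is
a symmetric Lipschitz probability density on $\R$, supported on $[-1,1]$.
\end{assumption}

Let $\cW_{\rm Lip}$ consist of the weights whose coordinates are bounded by
$n^{0.3}$ and are $n^{0.3}$-Lipschitz.

\begin{proposition}\label{fpca}
Suppose that Assumption \ref{a2} holds, $0<\rho\le1/2$, $w=n^{-\rho/2+o(1)}$,
$Nw\ge1$, and $r+1/\lambda_r=n^{o(1)}$. With probability $1-O(n^{-1/4})$, the
weight $\hat\chi$ belongs to $\cW_{\rm Lip}$ and is decodable with
\[
\tau^2=\sum_{j>r}\lambda_j+O(rn^{-\rho/10}),\qquad\Lambda=1,\qquad
\sigma\lesssim\sqrt r .
\]
\end{proposition}

Much sharper rates for $\widehat C$ are known (Zhang and Wang, 2016). We need
only some power of $n$, and Chebyshev's inequality supplies one.

\section{Generalization analysis}

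Throughout this section,
\begin{equation}\label{tune}
0<\rho\le\tfrac12,\qquad M=n^{\rho+o(1)},\qquad N\gtrsim M^2G^2 .
\end{equation}
Since $G\asymp M^{1/r}$, the encoder dimension determines $G$. For a constant
$c_0>0$ we use one of two choices:
\begin{align}
r&=\lfloor c_0\log M/\log\log M\rfloor,&G&\asymp(\log n)^{1/c_0};\label{r1}\\
r&=\lfloor c_0\sqrt{\log M}\rfloor,&G&\asymp\exp(\sqrt{\log M}/c_0).\label{r2}
\end{align}
In both cases $r$ and $G$ are $n^{o(1)}$.

Call a deterministic class of weights \emph{small} if it has an
$O(n^{-0.6})$-net in $\|\cdot\|_\infty$ with at most $\exp(n^{0.9+o(1)})$
elements. A singleton is small. So is $\cW_{\rm Lip}$: use step functions on
$\lceil n^{0.9}\rceil$ equal intervals, with values in $n^{-0.6}\mathbb Z$.

\begin{proposition}[Oracle inequality]\label{oracle}
Suppose that Assumption \ref{a1} holds, $\cW$ is small, and
$\tau,\Lambda,\sigma$ are deterministic. If, with probability $1-O(n^{-1/4})$,
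the weight $\hat\chi$ lies in $\cW$ and is $(\tau,\Lambda,\sigma)$-decodable,
then
\[
E\{\cE(\hat f)-\cE(f_0)\}\lesssim
\tau^{2\lambda}+(\Lambda^2r/G)^\lambda+\sigma/\sqrt G+n^{-1/25}.
\]
\end{proposition}

Up to the negligible last term, this is the approximation bound of Lemma
\ref{approx}. The four rates follow by substitution.

\subsection{Kernel embedding}

\begin{theorem}\label{t1}
Suppose that Assumption \ref{a1} and \eqref{tune} hold.

(i) For Besov inputs, choose $r$ by \eqref{r1} with $c_0\le1/(4\alpha+2)$, and
take $\gamma\asymp(\log\log M)^2/\log M$. Then
\[
E\{\cE(\hat f)-\cE(f_0)\}\lesssim
(\log n)^{-2\alpha\lambda}(\log\log n)^{4\alpha\lambda}.
\]

(ii) For RKHS inputs and any $A>0$, choose $r$ by \eqref{r2} with
$c_0<\lambda\sqrt\rho/(3A)$. Then
\[
E\{\cE(\hat f)-\cE(f_0)\}\lesssim\exp(-A\sqrt{\log n}).
\]
\end{theorem}

These are Theorems 6 and 7 of CFY. They take $M\asymp n^\rho$ with $\rho<1/2$
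and require, respectively,
\[
N\gtrsim n^{2\rho}(\log n)^{2(\alpha\lambda+1/\tilde c_1)}
(\log\log n)^{-8\alpha\lambda}
\quad\text{and}\quad N\gtrsim n^{2\rho}e^{c_\rho\sqrt{\log n}},
\]
for some positive constants $\tilde c_1$ and $c_\rho$. With $\tilde c_1=c_0$ and
$c_\rho=2\sqrt\rho/c_0$, these conditions imply \eqref{tune}. The rate in their
Theorem 7 follows from the case $A=2\lambda\sqrt{\rho/3}$.

\subsection{Discrete FPCA}

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}, \ref{a2} and \eqref{tune} hold, and that
$w=n^{-\rho/2+o(1)}$.

(i) If $\lambda_j\asymp j^{-a}$ with $a>1$, choose $r$ by \eqref{r1} with
$c_0\le1/(2a)$. Then
\[
E\{\cE(\hat f)-\cE(f_0)\}\lesssim
\Big(\frac{\log n}{\log\log n}\Big)^{-\lambda(a-1)} .
\]

(ii) If $\lambda_j\asymp e^{-bj}$ with $b>0$, choose $r$ by \eqref{r2} with any
$c_0$. Then, for some $c_*>0$,
\[
E\{\cE(\hat f)-\cE(f_0)\}\lesssim\exp(-c_*\sqrt{\log n}).
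\]
\end{theorem}

These are Theorems 8 and 9 of CFY, with the exponent in (i) corrected as
explained below. Their bandwidths have the form $n^{-\rho/2+o(1)}$. In Theorem 8
they take
\[
M\asymp n^\rho(\log n)^{-B_0}r^{-\lambda(a-1)-1/(\lambda+1)},\qquad
N\asymp n^{2\rho}r^{-2},
\]
which satisfies \eqref{tune} for $B_0\ge1+1/c_0$. In Theorem 9 they take
$M\asymp n^\rho$ and $N\asymp n^{2\rho}e^{B_N\sqrt{\log n}}$, which satisfies it
for $B_N\ge2\sqrt\rho/c_0$.

Their Assumptions 4 and 5 each imply our Assumption \ref{a2}. We do not use
their eigengaps, their bounds on eigenfunctions and derivatives, the smoothness
of $v$, or moments beyond the fourth. Their further upper limit on $\rho$, which
depends on the number of moments, is also unnecessary.

\subsection{Two corrections}

The first correction concerns truncation. CFY write their estimator as an
unconstrained minimizer that is truncated afterwards, and they print the
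truncation as $u\mathbf 1(|u|\le L)$. Their error decomposition, however, treats
truncation as a contraction and compares the truncated fit with other truncated
networks. These are the conventions adopted in \eqref{erm}. Condition
\eqref{erm} covers their unconstrained minimizer whenever clipping does not
increase its criterion. It also covers minimization over networks bounded by
$L$, for which the two output truncations agree. Some such condition is needed.

\begin{proposition}\label{bad1}
There is a model satisfying the hypotheses of Theorem \ref{t1}(i) with the
following property. With probability tending to one, some global minimizer of
the untruncated empirical criterion over $\NN$ has excess risk at least $1/2$
after either form of truncation.
\end{proposition}

The second correction is a sign. Theorem 8 of CFY displays the factor
$(\log\log n)^{-\lambda(a-1)}$. Their Theorem 4, and the paragraph after Theorem
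8, give the rate $r^{-\lambda(a-1)}$, which has the positive exponent stated in
Theorem \ref{t2}(i). No estimator attains the displayed version.

\begin{proposition}\label{bad2}
Let $a>4$ and $\lambda\in(0,1]$. For every sequence of estimators $\hat f_n$,
there is a model with $\lambda_j=j^{-a}$, satisfying the distributional
assumptions of CFY's Theorem 8, for which
\[
\limsup_{n\to\infty}\,(\log n)^{\lambda(a-1)}E\{\cE(\hat f_n)-\cE(f_0)\}>0 .
\]
\end{proposition}

Related lower bounds for regression with independent scores are given by Adcock,
Maier and Parhi (2025). Our example uses scores that are only uncorrelated.

\section{Conclusion}

The four bounds depend on the encoder only through its decodability and its
membership in a small class. Any other linear encoder with these two properties
is covered by Proposition \ref{oracle}. For polynomial eigenvalue decay with
$a>4$, the rate is optimal up to a power of $\log\log n$. We do not know whether
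that factor is needed.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{approx}}

Extend each component $g$ of $f_0$ to $L_2$ by
$x\mapsto\inf_{x'\in H_X}\{g(x')+C_f\|x-x'\|^\lambda\}$ (McShane, 1934), and
clip it at $L$. The resulting map $F$ is $\lambda$-H\"older and agrees with
$f_0$ on $H_X$.

Let $\xi$ be uniform on $[0,1)$. For $y\in\R^r$ and $m\in\mathbb Z^r$,
intersecting $[0,1)$ with the intervals $[m_k-y_k,m_k-y_k+1)$ gives
\[
\vartheta(y-m)=P\{\lfloor y_k+\xi\rfloor=m_k\text{ for all }k\}.
\]
Consider the $J$ points $b$ of the grid of mesh $\delta$ on $[-R,R]^r$. For $u$
in this cube, the numbers $\vartheta((u-b)/\delta)$ are therefore the
probabilities of a random rounding of $u$ to the grid. They sum to one, and they
vanish unless $\|u-b\|_\infty<\delta$. It follows that
\[
h_*(u)=\sum_bF(Db)\,\vartheta\Big(\frac{u-b}{\delta}\Big)
\]
lies in $\NN$, is bounded by $L$, and satisfies
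$|h_*(u)-F(Du)|\lesssim(\Lambda\delta\sqrt r)^\lambda$ on the cube. Recall that
$\delta=2/\sqrt G$. By Jensen's inequality,
$E|F(DQ_\chi X)-f_0(X)|^2\lesssim\tau^{2\lambda}$. By \eqref{mc} and Markov's
inequality, $Q_\chi X$ leaves the cube with probability at most
$\sigma/\sqrt G$, and the error is then bounded. Adding the three contributions
proves the lemma. \qed

\subsection{Proof of Proposition \ref{kernel}}

\emph{Eigenvalues.} Let $m=\lceil1/\gamma\rceil$ and $k=\lfloor r/m\rfloor$. For
$\|g\|_{H_\gamma}\le1$, the reproducing property for derivatives (Steinwart and
Christmann, 2008, Section 4.3) gives
\[
|g^{(k)}(t)|^2\le\partial_s^k\partial_t^kk_\gamma(s,t)\big|_{s=t}
=\gamma^{-2k}(2k)!/k!\le(2/\gamma)^{2k}k! .
\]
Split $[0,1]$ into $m$ equal intervals, and require the derivatives of $g$ of
orders below $k$ to vanish at their midpoints. These are at most $r$ linear
conditions. Under them, Taylor's theorem gives
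$\|g\|_\infty\le(m\gamma)^{-k}/\sqrt{k!}\le1/\sqrt{k!}$. The min--max principle
now yields
\begin{equation}\label{eig}
\nu_{r+1}\le1/k! .
\end{equation}
If $P_q$ is the projection in $L_2(\mu)$ onto $\psi_1,\dots,\psi_q$, Mercer's
expansion gives
\begin{equation}\label{proj}
\|g-P_qg\|^2\lesssim\nu_{q+1}\|g\|_{H_\gamma}^2 .
\end{equation}
Also, $|\chi(t)|\le\sup|K|$ by Bessel's inequality, so
$\sigma_\chi\lesssim\sup|K|$.

\emph{Part (i).} Since $\|\omega_\gamma\|_\infty\lesssim1/\gamma$ and
$\mathfrak E$ is bounded on $L_1$, we have $\sup|K|\lesssim1/\gamma$. Let
$g=\mathfrak Ex$ with $x\in H_X$, and let $\xi\sim N(0,1/2)$. By the definition
of $\omega_\gamma$,
\[
g-\omega_\gamma*g=(-1)^pE\,\Delta^p_{\gamma\xi}\,g .
\]
Hence $\|x-L_Kx\|\lesssim E|\gamma\xi|^\alpha\lesssim\gamma^\alpha$.

Write $\mathcal F$ for the Fourier transform. The squared Gaussian RKHS norm of
a function $q$ on $\R$ is a constant times
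$\gamma^{-1}\int|\mathcal Fq(y)|^2e^{\gamma^2y^2/4}dy$, and restriction to
$[0,1]$ does not increase it. As
$|\mathcal F\omega_\gamma(y)|\le2^pe^{-\gamma^2y^2/4}$, we obtain
$\|L_Kx\|_{H_\gamma}^2\lesssim1/\gamma$.

Take $Du=\sum_{j\le r}u_j\psi_j$, so that $DQ_\chi=P_rL_K$ and
$\|D\|\lesssim1$. By \eqref{proj},
\[
\|x-DQ_\chi x\|\lesssim\gamma^\alpha+(\nu_{r+1}/\gamma)^{1/2}.
\]
Here $k\asymp\log r$, so \eqref{eig} makes $\nu_{r+1}$ smaller than every fixed
power of $1/r$. The first term dominates.

\emph{Part (ii).} Now $K$ is bounded, and
$(Q_\chi x)_j=\nu_j\langle x,\psi_j\rangle_{L_2(\mu)}$. Let $q$ be the number of
indices $j\le r$ with $\nu_j\ge\theta$, and take
$Du=\sum_{j\le q}u_j\psi_j/\nu_j$. Then $\|D\|\lesssim1/\theta$ and
$DQ_\chi=P_q$. By \eqref{proj}, $\tau^2\lesssim\nu_{q+1}\le\theta+\nu_{r+1}$.
Finally, apply \eqref{eig} with $k\asymp r$. \qed

\subsection{Proof of Proposition \ref{fpca}}

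Put $\zeta=n^{-\rho/10}$, so that $w\le\zeta$. We first show that, with
probability $1-O(n^{-1/4})$,
\begin{equation}\label{cov}
\|\widehat C-C\|_\infty\lesssim\zeta
\quad\text{and}\quad\widehat C\text{ is }O(1/w)\text{-Lipschitz}.
\end{equation}

\emph{The smoother.} Fix $(s,t)$. For a curve and indices $l\ne l'$, set
$y=(t_l-s)/w$, $y'=(t_{l'}-t)/w$ and $e=(1,y,y')^\top$. Let $\Av$ denote
$w^{-2}$ times the average over all curves and all such pairs, and define
\begin{gather*}
S=\Av\,\K(y)\K(y')\,ee^\top,\qquad T=\Av\,\K(y)\K(y')\,e\,V_lV_{l'},\\
A=\Av\,\mathbf 1\{|y|,|y'|\le2\}(1+|V_l|)(1+|V_{l'}|).
\end{gather*}
By the normal equations, $\widehat C(s,t)$ is the first coordinate of $S^{-1}T$.

\emph{Fluctuations.} Each entry of $S$, $T$ and $A$ is an average over curves of
i.i.d.\ terms of size $O(g(s)g(t))$, where
\[
g(s)=(Nw)^{-1}\sum_l\mathbf 1\{|t_l-s|\le2w\}(1+|V_l|).
\]
The number $B$ of nonzero summands is binomial with mean $O(Nw)$, and $Nw\ge1$.
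Minkowski's inequality, applied given the times, yields
$Eg(s)^4\lesssim EB^4/(Nw)^4\lesssim1$. Thus every entry has mean $O(1)$ and
variance $O(1/n)$.

Take a grid on $[0,1]^2$ with $O((w\zeta)^{-2})$ points and spacing at most
$w\zeta$. By Chebyshev's inequality, all entries are within $\zeta$ of their
means at all grid points, except with probability
$O(1/(nw^2\zeta^4))\le n^{-0.3+o(1)}$. We work outside this exceptional event.

The functions $\K(y)y^j$, $j\le2$, are Lipschitz and vanish outside $[-1,1]$.
Within distance $w$ of a grid point $z$, the functions $S$ and $T$ therefore
have Lipschitz constant $O(A(z)/w)$, and their means have Lipschitz constant
$O(EA(z)/w)$. Both constants are $O(1/w)$. Consequently, on all of $[0,1]^2$,
the functions $S$ and $T$ are bounded, $O(1/w)$-Lipschitz, and within $O(\zeta)$
of their means.

\emph{Means.} With $v=0$ outside $[0,1]$,
\[
ES=\iint\K(y)\K(y')\,ee^\top v(s+wy)\,v(t+wy')\,dy\,dy' .
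\]
Since $w\le1/2$, the product of the two densities is bounded below on at least
one quadrant of $[-1,1]^2$. The symmetric density $\K$ has mass $1/2$ on each
half-line, and $1,y,y'$ are linearly independent on any set of positive area. So
the smallest eigenvalue of $ES$ is uniformly bounded away from zero, and the
same follows for $S$.

Where $\K(y)\K(y')\ne0$, we have $E(V_lV_{l'}\mid t_l,t_{l'})=C(s,t)+O(w)$.
Hence $ET=C(s,t)(ES)e_1+O(w)$, where $e_1=(1,0,0)^\top$. It follows that
$S^{-1}T=C(s,t)e_1+O(\zeta)$ and that $S^{-1}T$ is $O(1/w)$-Lipschitz. This
proves \eqref{cov}.

\emph{The basis.} View $C$ and $\widehat C$ as integral operators. Weyl's
inequality gives
$\hat\lambda_j\ge\lambda_j-\|\widehat C-C\|\ge\lambda_j-O(\zeta)$. In
particular, $\hat\lambda_r\ge\lambda_r/2$. The identity
$\hat\phi_j=\widehat C\hat\phi_j/\hat\lambda_j$ and \eqref{cov} bound both the
size and the Lipschitz constant of $\hat\phi_j$ by
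$O(1/(w\lambda_r))\le n^{1/4+o(1)}$. Thus $\hat\chi\in\cW_{\rm Lip}$.

Since $C(t,t)$ is bounded and $\|\hat\phi_j\|=1$, we have
$\sigma_{\hat\chi}^2\lesssim r$. Take the isometry $Du=\sum_ju_j\hat\phi_j$. For
a new curve $X$,
\[
E_X\|X-DQ_{\hat\chi}X\|^2
=\operatorname{tr}C-\sum_{j\le r}\langle\hat\phi_j,C\hat\phi_j\rangle
\le\operatorname{tr}C-\sum_{j\le r}\hat\lambda_j+O(r\zeta)
\le\sum_{j>r}\lambda_j+O(r\zeta).\qed
\]

\subsection{Proof of Proposition \ref{oracle}}

Write $\cE(h,\chi)=\cE(\bar h(Q_\chi X))$ for the risk with exact coordinates,
and $\cE'(h,\chi)=\cE(\bar h(\widehat Q_\chi Z))$ for the risk with noisy ones.

\emph{Step 1: the criterion.} For outputs bounded by $L$, the definitions give
three facts.
\begin{itemize}
\item[(a)] Replacing $U$ by $U'$ changes $\cE$ by $O(E|U-U'|)$, and changes the
empirical criterion by $O(n^{-1}\sum_i|U_i-U_i'|)$.
\item[(b)] For fixed $(h,\chi)$, replacing one observation changes
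$\cE_n(h,\chi)$ by $O(1/n)$.
\item[(c)] For fixed $(h,\chi)$, $E\cE_n(h,\chi)=\cE'(h,\chi)+O(n^{-1/2})$,
because the U-statistic is unbiased and
$E\|\var_nU-\var U\|_F\lesssim n^{-1/2}$.
\end{itemize}
Next, let $\|f\|_\infty\le L$. The function $t\mapsto\cE(f_0+t(f-f_0))$ is a
polynomial of degree at most four. By the Cauchy--Schwarz inequality, its
coefficient of $t^k$ is $O(\|f-f_0\|_{L_2(P_X)}^k)$. The linear coefficient
vanishes because $f_0$ is a minimizer. Therefore
\begin{equation}\label{quad}
\cE(f)-\cE(f_0)\lesssim E|f(X)-f_0(X)|^2 .
\end{equation}

\emph{Step 2: from the sample to the population.} Let
$\Omega=\sup_{h\in\NN,\,\chi\in\cW}|\cE_n(h,\chi)-\cE'(h,\chi)|$. Round all
entries of the $c_i$ and $b_i$ toward zero to multiples of $1/n$. This moves the
output by $O(M\sqrt G/n)$ and leaves at most $\exp(n^{1/2+o(1)})$ networks. Then
replace $\chi$ by a nearest point of the net. By \eqref{lip}, the output moves by
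\[
O(M\sqrt G\,n^{-0.6}\,\overline V)\le n^{-0.1+o(1)}\,\overline V,\qquad
\overline V=N^{-1}\sum_l|V_l|,
\]
and $E\overline V\lesssim1$. By (a), at an expected cost of $n^{-0.1+o(1)}$, the
supremum reduces to a maximum over $q\le\exp(n^{0.9+o(1)})$ fixed pairs.

By (b) and the bounded differences inequality (McDiarmid, 1989), each of these
statistics satisfies $P(|\cE_n-E\cE_n|>t)\le2e^{-cnt^2}$. A union bound and (c)
give
\[
E\Omega\lesssim n^{-0.1+o(1)}+\sqrt{\log(2q)/n}\lesssim n^{-1/25}.
\]

\emph{Step 3: from noisy to exact coordinates.} For every $h\in\NN$ and every
$\chi$ with $\sigma_\chi\le\sigma$, combining (a), \eqref{lip}, \eqref{mc} and
\eqref{tune} gives
\[
|\cE(h,\chi)-\cE'(h,\chi)|\lesssim M\sqrt G\,\sigma/\sqrt N
\lesssim\sigma/\sqrt G .
\]
This inequality is deterministic, so it applies to $\chi=\hat\chi$.

\emph{Step 4: comparison.} On the event in the proposition, take $h_*$ from
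Lemma \ref{approx} for the weight $\hat\chi$. Step 3, condition \eqref{erm} and
Step 3 again give
\begin{align*}
\cE(\hat f)&\le\cE'(\hat h,\hat\chi)+O(\sigma/\sqrt G)\\
&\le\cE'(h_*,\hat\chi)+2\Omega+O(\sigma/\sqrt G)\\
&\le\cE(h_*,\hat\chi)+2\Omega+O(\sigma/\sqrt G).
\end{align*}
Bound $\cE(h_*,\hat\chi)-\cE(f_0)$ by \eqref{quad} and Lemma \ref{approx}. Off
the event, the excess risk is $O(1)$. Taking expectations finishes the
proof. \qed

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}

We substitute into Proposition \ref{oracle}. The term $n^{-1/25}$ is negligible
in every case.

For Theorem \ref{t1}, take $\cW=\{\chi\}$ and use Proposition \ref{kernel}. In
(i), $\gamma\asymp(\log r)/r$ and the bound is
\[
\gamma^{2\alpha\lambda}+(r/G)^\lambda+\gamma^{-1}G^{-1/2}.
\]
The first term is the stated rate. It dominates because
$r+1/\gamma\lesssim\log n$ and $G\gtrsim(\log n)^{4\alpha+2}$. In (ii), the
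choice $\theta=G^{-1/3}$ gives the bound
\[
(rG^{-1/3})^\lambda+e^{-c\lambda r\log r}+G^{-1/2}.
\]
Here $r\asymp\sqrt{\log n}$ and $\log G\sim\sqrt{\rho\log n}/c_0$, so each term
is $O(e^{-A\sqrt{\log n}})$.

For Theorem \ref{t2}, take $\cW=\cW_{\rm Lip}$. Proposition \ref{fpca} applies,
since $Nw\to\infty$ and $1/\lambda_r=n^{o(1)}$ in both cases. Up to a negative
power of $n$, the bound is
\[
\Big(\sum_{j>r}\lambda_j\Big)^\lambda+(r/G)^\lambda+(r/G)^{1/2}.
\]
In (i), the first term is $O(r^{-\lambda(a-1)})$, and the others are no larger
because $G\gtrsim r^{2a}$. In (ii), the first term is $O(e^{-b\lambda r})$, and
both $r$ and $\log G$ have order $\sqrt{\log n}$. \qed

\medskip\noindent\emph{Remarks.}
Step 4 also bounds $\cE'(\hat h,\hat\chi)$, so both theorems remain true when
the new curve is itself observed discretely.

If $v$ is nonuniform and unknown, plain averages of $V_l\hat\phi_j(t_l)$
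correspond to the weight $v\hat\chi$, and Theorem \ref{t2} holds for this weight
too. Indeed, $v\cW_{\rm Lip}$ is small. If $\widehat P$ projects onto the span of
$\hat\phi_1,\dots,\hat\phi_r$, then $\widehat Pv\widehat P\ge\inf v$ on that
span. Decoding with its inverse changes $\tau$, $\Lambda$ and $\sigma$ only by
constant factors.

\section{Counterexamples to the printed statements}

Let $d=1$, $Y\in\{-1,1\}$ and $\kappa(y,y')=(1-yy')/2$. On two points, every
GMDD kernel is a multiple of this one. Times are uniform and $\varepsilon=0$.
With $m(X)=E(Y\mid X)$,
\[
\cE(f)=-\tfrac12\cov(f,m)^2+\eta(\var f-1)^2 .
\]
Put $q=\cov(f,m)^2/\var f$, with $q=0$ for constant $f$. Then $q\le\var m$.
Minimizing over the scale of $f$ gives $-q/2-q^2/(16\eta)$. Hence we may take
$f_0$ to be the multiple of $m-Em$ with variance $1+\var m/(4\eta)$, and
\begin{equation}\label{low}
\cE(f)-\cE(f_0)\ge\tfrac12(\var m-q)
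=\tfrac12\operatorname{dist}^2_{L_2(P_X)}\big(m,\operatorname{span}\{1,f\}\big).
\end{equation}

\subsection{Proof of Proposition \ref{bad1}}

Let $Y$ be uniform and let $X(t)\equiv Y$. Write $z$ for the exact coordinate
vector of the constant curve $1$. By the proof of Proposition \ref{kernel}(i),
$|z|\asymp1$, so $\|z\|_\infty\gtrsim r^{-1/2}\gg\delta$. By Hoeffding's
inequality, with probability tending to one, every $\widehat Q_\chi Z_i$ lies in
the cube of radius $\delta/2$ about $Y_iz$.

At most $3^r$ of the grid functions $\vartheta((\cdot-b)/\delta)$ meet either
cube. They sum to one on that cube and vanish on the other. Since $3^r\ll J$,
repeating these units gives a network with any two prescribed bounded values on
the two cubes.

Now regard the untruncated criterion as a function of the outputs $U\in\R^n$.
Its U-statistic is a quadratic form. This form is invariant under adding a
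constant to $U$ and under permutations that preserve the labels, so
$(Y_i-\overline Y)_i$ is an eigenvector. Comparison with the corresponding
V-statistic shows that the form equals $-\frac12\cov_n(U,Y)^2+O(\var_nU/n)$.
Thus, with probability tending to one, that eigenvector has the lowest
eigenvalue.

It follows that $U_i=c+a_nY_i$ is a global minimizer for a suitable bounded
$a_n$ and every $c$. Take $c=L+|a_n|+1$ and realize these values by a network.
After truncation, this network takes the same value at $z$ and $-z$. By
\eqref{low}, its excess risk is at least $1/2$. \qed

\subsection{Proof of Proposition \ref{bad2}}

Let $\ell=2^k$, and consider a uniformly random linear map
$\mathbb F_2^{\lceil\ell/10\rceil}\to\mathbb F_2^\ell$. Its coordinate
functionals are nonzero and distinct except with probability
$O(\ell^22^{-\ell/10})$. Every nonzero vector has an image of weight at least
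$\ell/4$, except with probability $O(2^{\ell/10}e^{-\ell/8})$. So for all
$k\ge k_0$, with $k_0\ge1$ a constant, there is a code
$\mathcal C_k\subset\{\pm1\}^\ell$ with three properties. It has
$2^{\lceil\ell/10\rceil}$ words. Distinct words differ in at least $\ell/4$
places. A uniform word has centered, uncorrelated coordinates.

Let the blocks $\epsilon^{(k)}=(\epsilon_j)_{2^k\le j<2^{k+1}}$ be independent
and uniform on $\mathcal C_k$. Let the finitely many earlier $\epsilon_j$ be
independent signs. For functions $s_k:\mathcal C_k\to\{\pm1\}$ and
$\beta=\lambda(a-1)/2$, define
\[
X(t)=\sum_{j\ge1}j^{-a/2}\epsilon_j\sqrt2\sin(j\pi t),\qquad
m=\frac{\epsilon_1}2+\sum_{k\ge k_0}m_k,\qquad
m_k=c\,2^{-k\beta}s_k(\epsilon^{(k)}),
\]
where $c>0$ is small enough that $|m|\le1$.

Then $\lambda_j=j^{-a}$, the eigenfunctions are sines, $X$ is uniformly bounded
in $C^1$, and its covariance is $C^2$. If two curves first differ in block $k$,
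their distance is $\gtrsim2^{-k(a-1)/2}$, while the values of $\sum m_k$ differ
by $O(2^{-k\beta})$. Hence $m$ is $\lambda$-H\"older. Since $\var m\ge1/4$, the
map $f_0$ is bounded and $\lambda$-H\"older, uniformly in $(s_k)$.

Choose all values of all the $s_k$ independently and uniformly. Given $n$, take
the least $k$ with $|\mathcal C_k|\ge2n+6$. Then
$\|m_k\|^2\asymp(\log n)^{-\lambda(a-1)}$, where norms are now in $L_2(P_X)$.
Let $P$ project onto $\operatorname{span}\{1,\hat f_n,m-m_k\}$. By \eqref{low},
the excess risk is at least $\frac12\|(I-P)m_k\|^2$.

Condition on everything except the values of $s_k$ at words absent from the
sample. These values remain independent uniform signs, and $P$ does not depend
on them. Let $e_u$ be the normalized indicator of $\{\epsilon^{(k)}=u\}$. The
$e_u$ are orthonormal and $P$ has rank at most three, so
\[
E\,\frac{\|(I-P)m_k\|^2}{\|m_k\|^2}
\ge\frac1{|\mathcal C_k|}\sum_{u\text{ absent}}\|(I-P)e_u\|^2
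\ge\frac{|\mathcal C_k|-n-3}{|\mathcal C_k|}\ge\frac12 .
\]
The ratio on the left lies in $[0,1]$. By the reverse Fatou lemma, there is a
fixed sequence $(s_k)$ for which the expectation of this ratio over the data has
upper limit at least $1/2$. This proves the proposition. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Adcock, B., G. Maier, and R. Parhi (2025). Towards sharp minimax risk bounds for
operator learning. arXiv:2512.17805.

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via
stochastic equicontinuity. \emph{Econometrica} 62, 43--72.

Bhattacharya, K., B. Hosseini, N. B. Kovachki, and A. M. Stuart (2021). Model
reduction and neural networks for parametric PDEs. \emph{SMAI Journal of
Computational Mathematics} 7, 121--157.

Blanchard, G., O. Bousquet, and L. Zwald (2007). Statistical properties of
kernel principal component analysis. \emph{Machine Learning} 66, 259--294.

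Chen, B., J. Fan, and Z. Yu (2026). Deep nonlinear sufficient dimension
reduction for discretely observed functional data. arXiv preprint, November
2026.

Chen, Y., Y. Jiao, R. Qiu, and Z. Yu (2024). Deep nonlinear sufficient dimension
reduction. \emph{The Annals of Statistics} 52, 1201--1226.

Eberts, M. and I. Steinwart (2013). Optimal regression rates for SVMs using
Gaussian kernels. \emph{Electronic Journal of Statistics} 7, 1--42.

Lanthaler, S. (2023). Operator learning with PCA-Net: upper and lower complexity
bounds. \emph{Journal of Machine Learning Research} 24, 1--67.

Lee, K.-Y., B. Li, and F. Chiaromonte (2013). A general theory for nonlinear
sufficient dimension reduction: formulation and estimation. \emph{The Annals of
Statistics} 41, 221--249.

Li, B. and J. Song (2017). Nonlinear sufficient dimension reduction for
functional data. \emph{The Annals of Statistics} 45, 1059--1095.

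Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{Journal of the American Statistical Association} 86, 316--327.

Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical
Programming: The State of the Art}, 235--257. Springer.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in
Combinatorics}, 148--188. Cambridge University Press.

McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the
American Mathematical Society} 40, 837--842.

Rei\ss, M. and M. Wahl (2020). Nonasymptotic upper bounds for the reconstruction
error of PCA. \emph{The Annals of Statistics} 48, 1098--1123.

Shi, Z., J. Fan, L. Song, D.-X. Zhou, and J. A. K. Suykens (2025). Nonlinear
functional regression by functional deep neural network with kernel embedding.
\emph{Journal of Machine Learning Research} 26(284), 1--49.

Steinwart, I. and A. Christmann (2008). \emph{Support Vector Machines}.
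Springer.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep
ReLU networks. \emph{Conference on Learning Theory}, 639--649.

Yuan, H., C. D. Wang, and Z. Yu (2026). Fr\'echet cumulative covariance net for
deep nonlinear sufficient dimension reduction with random objects.
\emph{Journal of the American Statistical Association}.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and
beyond. \emph{The Annals of Statistics} 44, 2281--2321.

Zhou, H., D. Wei, and F. Yao (2025). Theory of functional principal component
analysis for discretely observed data. \emph{The Annals of Statistics} 53,
2103--2127.

\endgroup
\end{document}
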